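# The Exact Value of Gauss–Seidel Updates in Doubly Random Parallel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel and Ribeiro, each processor updates a random block of features from a random mini-batch of samples. Its authors observe that updating fewer blocks per iteration saves work, and attribute this to the advantage of Gauss–Seidel over Jacobi iterations. We determine how large that advantage can be, over all algorithms, on noisy Gaussian linear regression in high dimension with large blocks and mini-batches. For every schedule of blocks and mini-batches, a scalar recursion bounds the error of every adaptive randomized method from below. An explicit method matches the bound up to a prefactor that depends on neither the schedule nor the iteration. Three conclusions follow. (i) No schedule improves the optimal convergence exponent per pass by more than a factor of two, and among equal tiles cyclic order is optimal. (ii) For ill-conditioned problems and fine partitions, the gains of cyclic order, random reshuffling and independent sampling tend to $2$, $e-1$ and $1$. (iii) If mini-batches of $L$ out of $N$ samples are drawn independently, as in RAPSA, no rule for choosing blocks gains more than $1+O(L/N)$ over updating all of them.

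## I. Introduction

Training a model with $p$ features on $N$ samples usually means minimizing a sum of $N$ losses over $\mathbb R^p$. When both numbers are large, it is natural to cut the data matrix in both directions. We call the intersection of a mini-batch of samples with a block of features a *tile*. RAPSA [1] divides the features into $B$ blocks and lets each of $I$ processors evaluate the gradient associated with one random tile. With stepsize $\gamma$ and strong convexity constant $m$, its expected error contracts by $1-2m\gamma r$ per iteration, where $r=I/B$, down to a noise floor.

On Gaussian linear regression, the experiments of [1] need about $7.8$ times fewer processed features with $r=1/8$ than with $r=1$. The explanation offered is that partial updates use fresher information, as Gauss–Seidel iterations do. Runs of one algorithm, however, cannot separate the merit of a schedule from the tuning of the update rule. We therefore ask for the smallest error that *any* algorithm can reach with a given schedule, and then compare schedules.

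Existing comparisons of schedules fix the algorithm. Gauss–Seidel is twice as fast as Jacobi on consistently ordered matrices [2], and cyclic coordinate descent beats its randomized version on certain quadratics [3]. Exact constants for shuffled stochastic gradient descent on Gaussian data appear in [4]. Closest to this paper are sequential forms of approximate message passing (AMP) [5], [6]. Çakmak, Lu and Opper [7] derive the rate of a random sequential scheme by statistical physics methods. Rossetti, Nazer and Reeves [8] prove a state evolution for AMP with partial updates, which depends on the time each row was last updated. They find numerically that round-robin order is the most efficient of three schedules for spiked matrix estimation. These results do not exclude better algorithms or better schedules.

Lower bounds for finite sums and coordinate methods [9], [10], and for matrix–vector algorithms [11], [12], lose at least a constant factor in the number of queries. They cannot resolve an effect that is itself a constant factor. Exact optimality results are known for full-gradient methods on random quadratics [13] and for first-order estimation with Gaussian data [14], [15], but there every iteration uses the entire matrix.

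This paper gives an exact optimality result for partial access. We define a class of methods with unlimited memory and computation, and attach a scalar error profile to each schedule (Section II). We prove that no method beats the profile and that a sequential AMP method follows it (Section III). We then optimize the profile over all schedules and evaluate it for the sampling rule of RAPSA (Section IV).

## II. Tile Access Methods

Let $H\in\mathbb R^{N\times p}$, $z\in\mathbb R^N$ and $\beta=p/N$. We study

$$
x^*=\arg\min_x F(x),\qquad F(x)=\tfrac12\|Hx-z\|^2+\tfrac\lambda2\|x\|^2, \tag{1}
$$

where $\lambda\ge0$, and $\lambda>0$ if $\beta\ge1$. Let $\tau$ be the smallest positive root of the first equation below, and define $q$ by the second:

$$
(1-\tau)(1-\beta\tau)=\lambda\tau,\qquad q=\beta\tau^2. \tag{2}
$$

Then $\tau\le1$ and $\beta\tau<1$, so $0<q<1$. For ordinary least squares, $\tau=1$ and $q=p/N$.

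Partition the samples into $J$ mini-batches containing fractions $\nu_1,\dots,\nu_J$ of them. Partition the features into $B$ blocks containing fractions $\mu_1,\dots,\mu_B$. There are $S=JB$ tiles $H_{jb}$, and tile $(j,b)$ has *weight* $\nu_j\mu_b$. Write $H_j$ for the rows of mini-batch $j$, and put $f_j(x)=\frac12\|H_jx-z_j\|^2$.

A *tile access method* knows $z$ and starts from an estimate $x^0$. For a given integer $K\ge1$, iteration $t$ has three phases.

1. The method computes up to $K$ forward products $H_{jb}v$ with every tile.
2. It selects a set $\mathcal S^t$ of tiles and computes up to $K$ backward products $H_{jb}^{\mathsf T}u$ with each selected tile.
3. It outputs an estimate $x^t$.

Every choice may be any measurable function of the earlier observations and of a random seed independent of the data. We call $(\mathcal S^t)$ the *schedule*. A block gradient $\nabla_bf_j(x)=H_{jb}^{\mathsf T}(H_jx-z_j)$ requires selecting only tile $(j,b)$. The class thus contains RAPSA and its accelerated, variance-reduced and quasi-Newton variants.

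Let $\pi_t$ be the total weight of $\mathcal S^t$. The number of *passes* is $W_t=\pi_1+\dots+\pi_t$. Forward products are not charged, in agreement with the count of processed features in [1].

RAPSA draws fresh subsets of samples instead of using a fixed partition. To cover $T$ such iterations, condition on the $IT$ subsets and use their common refinement as the partition, so that $J\le2^{IT}$.

**Error profile.** Give each entry of $H$ the label $1$, and let $\phi_t$ be the average label after iteration $t$. During iteration $t$, reset the labels in all selected tiles to $q\phi_{t-1}$. Thus $\phi_0=1$ and

$$
\phi_t=\sum_{j,b}\nu_j\mu_b\,\phi_{jb}^t,\qquad
\phi_{jb}^t=\begin{cases}
q\phi_{\ell-1}&\text{if the last selection of }(j,b)\text{ up to time }t\text{ was at }\ell,\\
1&\text{if }(j,b)\text{ has not been selected.}
\end{cases} \tag{3}
$$

The profile depends only on $q$ and the realized schedule. Refining the partition does not change it.

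**Tile message passing (TMP).** Fix a deterministic guess $\hat\theta\in\mathbb R^p$ of the regression vector, for example zero. Each tile stores a residual $y_{jb}$ and a message $m_{jb}$, initially $y_{jb}^0=0$ and $m_{jb}^0=\nu_j\hat\theta_b$. The estimate is $x_b^t=\tau\sum_jm_{jb}^t$. For $(j,b)\in\mathcal S^t$, set

$$
y_{jb}^t=z_j-H_jx^{t-1}+\beta\tau\sum_{b'}\mu_{b'}y_{jb'}^{t-1},\qquad
m_{jb}^t=H_{jb}^{\mathsf T}y_{jb}^t+\nu_jx_b^{t-1}. \tag{4}
$$

The other tiles keep their values.

TMP is a linear sequential AMP scheme in the spirit of [6]–[8], with a table of messages as in the stochastic average gradient method [16]. By induction, every updated residual has the form $a(z_j-H_j\tilde x)$, where $a\ge1$ and $\tilde x$ is a known weighted average of past iterates. Each tile update can therefore be made with the single block gradient $\nabla_bf_j(\tilde x)$.

## III. Convergence Analysis

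We show that $\phi_t$ governs the best achievable error in the following model.

**Assumption 1.** The entries of $H$ are independent $\mathcal N(0,1/N)$ variables, and $\beta=p/N$ is fixed.

**Assumption 2.** The observations are $z=H\theta+w$. The vector $\theta$ is deterministic with $\|\theta\|\le1$. The noise $w\sim\mathcal N(0,\sigma^2\mathrm{Id}/N)$ is independent of $H$, and $\sigma>0$.

Up to scaling, the case $\lambda=0$ is the regression model of [1, Section IV-A] with standard Gaussian features. Define

$$
E_0=\frac{q}{1-q}\left(\sigma^2+(1-\tau)^2\|\theta\|^2\right). \tag{5}
$$

Unless stated otherwise, constants in $O(\cdot)$ depend only on $\beta,\lambda,\sigma$. For vectors, this notation refers to the Euclidean norm. We write $P_V$ for the orthogonal projector onto a subspace $V$.

The analysis uses a *probing procedure*. It knows $\theta$, $\hat\theta$, $w$ and the seed, and makes at most $Q$ adaptive steps. Let $V_{jb}^k$ and $U_{jb}^k$ be the spans of the vectors used in forward and backward products with tile $(j,b)$ during the first $k$ steps. Step $k$ picks a tile and observes one of the following:

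- $H_{jb}v^k$, for a unit vector $v^k\perp V_{jb}^{k-1}$;
- $H_{jb}^{\mathsf T}u^k$, for a unit vector $u^k\perp U_{jb}^{k-1}$.

Any sequence of products takes this form after Gram–Schmidt orthogonalization, with redundant products skipped.

Write $U=U_{jb}^{k-1}$ and $V=V_{jb}^{k-1}$. A forward or backward step defines, respectively, the *innovation*

$$
g^k=P_U^\perp H_{jb}v^k+P_U\zeta^k,\qquad
h^k=P_V^\perp H_{jb}^{\mathsf T}u^k+P_V\zeta^k. \tag{6}
$$

Here $\zeta^k$ is a fresh $\mathcal N(0,\mathrm{Id}/N)$ vector that the procedure also observes.

Let $\mathcal X_b^k$ be the span of $\theta_b$, $\hat\theta_b$ and all $v^l,h^l$ with $l\le k$ that belong to block $b$. Let $\mathcal Y_j^k$ be the span of $w_j$ and all $u^l,g^l$ with $l\le k$ that belong to mini-batch $j$. Spaces without a superscript refer to the end of the procedure. Summing over the forward and backward steps on each tile, define

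$$
C_{jb}=\sum_k g^k(v^k)^{\mathsf T},\qquad D_{jb}=\sum_k h^k(u^k)^{\mathsf T}.
$$

Put $C_j=[C_{j1},\dots,C_{jB}]$ and $D_b=[D_{1b},\dots,D_{Jb}]$, and stack these matrices into $C\in\mathbb R^{N\times p}$ and $D\in\mathbb R^{p\times N}$.

The first lemma says that $H$ acts like $C+D^{\mathsf T}$ on probed vectors, and that $C$ and $D$ map directions not yet probed to directions not yet seen.

**Lemma 1.** *Let $\log^2p\le Q\le\sqrt p$ and $\varepsilon=Q/\sqrt p$. With probability $1-O(1/p)$, the following hold for all $j,b,k$ and all $v=[v_1;\dots;v_B]$ such that $\|v\|\le1$ and $v_{b'}\in V_{jb'}$ for every $b'$:*

$$
H_{jb}v_b=C_{jb}v_b+D_{jb}^{\mathsf T}v_b+O(\varepsilon), \tag{7}
$$

$$
C_j^{\mathsf T}C_jv=\nu_jv+O(\varepsilon),\qquad
\|C_j^{\mathsf T}P_{\mathcal Y_j^0}\|=O(\varepsilon), \tag{8}
$$

$$
\operatorname{dist}^2(C_jv,\mathcal Y_j^k)
=\nu_j\sum_{b'}\operatorname{dist}^2(v_{b'},V_{jb'}^k)+O(\varepsilon). \tag{9}
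$$

*The mirror statements also hold. They are obtained by exchanging mini-batches with blocks and $(H_{jb},C,V,\mathcal Y_j,\nu_j)$ with $(H_{jb}^{\mathsf T},D,U,\mathcal X_b,\beta\mu_b)$.*

*Proof:* See Appendix A.

The proof uses the Gaussian conditioning technique of [17], [18], with orthogonalized queries as in [15]. The splitting is a finite-dimensional analogue of the creation and annihilation operators of free probability [19]. Next we express the minimizer through the innovations of an arbitrary procedure.

**Proposition 1.** *Consider a probing procedure with at most $Q_0$ steps. Put $Q=Q_0+2S(\lceil\log^2p\rceil+1)$ and $\varepsilon=Q/\sqrt p$, and suppose that $S\varepsilon$ is below a sufficiently small constant. The procedure can be continued to at most $Q$ steps so that the following holds with probability $1-O(1/p)$.*

*The conclusions of Lemma 1 are valid for the continued procedure. There are vectors $\xi,\bar y$ of norm $O(1)$, with $\xi_b\in V_{jb}$ and $\bar y_j\in U_{jb}$ for all tiles, such that*

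$$
\bar y=w-C\xi,\qquad \xi=\tau D\bar y-(1-\tau)\theta+O(1/p), \tag{10}
$$

$$
x^*=\theta+\xi+O(S\varepsilon),\qquad
\sum_j\left|q\|\bar y_j\|^2-\nu_jE_0\right|=O(S\varepsilon). \tag{11}
$$

*Proof:* See Appendix B.

Together, (9) and (10) show that whatever was unknown about $x^*$ when a tile was last selected leaves a proportional error in that tile's contribution to $x^*$. This gives the lower bound.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $c=c(\beta,\lambda,\sigma)$ with the following property. For every partition, every $T\ge1$ and every tile access method, even one that is told $\theta$, with probability at least $1-c/p$,*

$$
\|x^t-x^*\|^2\ \ge\ E_0\phi_t-c\,\frac{S^2(KT+\log^2p)}{\sqrt p}
\qquad\text{for all }t\le T. \tag{12}
$$

*Here $\phi_t$ is the profile of the schedule that the method actually uses.*

*Proof:* See Appendix C.

No linear span condition is imposed, and the schedule may depend on the data. The remainder in (12) tends to zero even when $S$, $K$ and $T$ grow as small powers of $p$. The next theorem shows that the main term is sharp.

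**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\|\hat\theta_b-\theta_b\|^2\le\Gamma\mu_b$ for all $b$. There is a constant $c'=c'(\beta,\lambda,\sigma,S,T,\Gamma)$ such that, with probability at least $1-c'/p$, TMP satisfies*

$$
\|x^t-x^*\|^2\ \le\ (E_0+\Gamma)\phi_t+c'\,\frac{\log^2p}{\sqrt p} \tag{13}
$$

*for all schedules and all $t\le T$.*

*Proof:* See Appendix D.

If $\hat\theta=\theta$, the two bounds agree in the limit $p\to\infty$ at every iteration. This includes the case $\theta=0$ with a zero start. For a signal with equal coordinates, as in [1], a zero start gives $\Gamma=\|\theta\|^2$. In general the bounds differ by the factor $1+\Gamma/E_0$, which depends on neither $t$ nor the schedule.

Hence, taking $p\to\infty$ and then $t\to\infty$, the optimal linear rate under any schedule is exactly the rate of $\phi_t$. The same is true of $F(x^t)-F(x^*)$, since the Hessian has eigenvalues bounded above and away from zero with high probability.

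## IV. Schedule Analysis

By Theorems 1 and 2, comparing schedules reduces to studying (3). We first allow arbitrary schedules, and then keep the sampling of training data used by RAPSA.

### A. Cyclic, Reshuffled and Independent Selection

The Jacobi schedule selects every tile at every iteration and has $\phi_t=q^t$. For a schedule of weight $\pi$ per iteration, define its *gain* as

$$
\lim_{t\to\infty}\frac{\log\mathbb E\phi_t}{\pi t\log q},
$$

when the limit exists. This is the factor by which it reduces the number of passes relative to Jacobi.

In parts (ii) and (iii) below, the tiles have equal weight and $s=S/I$ is an integer. The *cyclic* schedule visits $s$ disjoint groups of $I$ tiles in rotation. The *reshuffled* schedule draws a new uniformly random ordered partition into such groups for each pass.

**Theorem 3.** *The profile (3) has the following properties.*

*(i) If every iteration has weight at least $\pi\ge0$, then*

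$$
\phi_t\ \ge\ q^{2W_t/(1+\pi)}\ \ge\ q^{2W_t}. \tag{14}
$$

*(ii) Among schedules with at most $I$ tiles per iteration, the cyclic schedule minimizes $\phi_t$ for every $t$. Its profile is within constant factors of $\rho^t$, where $\rho\in(0,1)$ solves*

$$
q\left(\rho^{-1}+\dots+\rho^{-s}\right)=s. \tag{15}
$$

*(iii) After $k$ passes of the reshuffled schedule,*

$$
\mathbb E\phi_{ks}=\left(\frac{1-(1-q)(1+q/s)^s}{q}\right)^k. \tag{16}
$$

*(iv) If, given the earlier selections, each entry of $H$ is selected with probability $\pi$, then*

$$
\mathbb E\phi_t=\left(1-\pi(1-q)\right)^t,\qquad
\mathbb E\log\phi_t\ \ge\ \pi t\log q. \tag{17}
$$

*Proof:* See Appendix E.

Part (i) says that no partition, selection rule or update rule has gain above two. Part (ii) shows that greedy selection cannot improve on a fixed rotation. Expanding (15)–(17) at $q=1$, the ill-conditioned limit, gives the following values and shows that the exponent in (14) is sharp.

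| Schedule | Gain as $q\to1$ | Then $s\to\infty$ |
|---|---|---|
| Cyclic | $2s/(s+1)$ | $2$ |
| Reshuffled | $(1+1/s)^s-1$ | $e-1$ |
| Independent | $1$ | $1$ |

By part (iv), independent selection never has gain above one. This remains true if one averages the logarithm of the error, so it is not caused by rare bad schedules.

### B. Independently Drawn Mini-Batches

Suppose now that the blocks have equal size and that the $I$ processors work on distinct blocks. At each iteration, every processor independently draws a uniform subset of $L=\eta N$ samples, where $0<\eta<1$.

If the blocks are also drawn uniformly, as in RAPSA, then (17) applies with $\pi=r\eta$. The mean profile contracts by exactly

$$
1-r\eta(1-q) \tag{18}
$$

per iteration. Thus the linear dependence on $r$ in the factor $1-2m\gamma r$ of [1] is forced by the selection rule. The contraction per $p$ processed features is $(1-r\eta(1-q))^{1/r}$, which becomes strictly worse as $r$ decreases.

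One might hope to recover the Gauss–Seidel gain by sweeping the blocks cyclically or choosing them greedily. Independent sampling of the data prevents this.

**Theorem 4.** *Fix $B,I,\eta,T$ and let $N\to\infty$. With probability tending to one, for every way of assigning distinct blocks to the processors at each iteration and all $t\le T$,*

$$
\phi_t\ \ge\ \left[q+(1-q)(1-\eta)^r\right]^t-o(1)
\ \ge\ (1-\eta)^{(1-q)rt}-o(1). \tag{19}
$$

*For $r=1$, one has $\phi_t=(1-\eta(1-q))^t+o(1)$.*

*Proof:* See Appendix F.

Per $p$ processed features, (19) bounds the convergence exponent by $(1-q)\log\frac1{1-\eta}$. Updating all blocks already gives an exponent of at least $(1-q)\eta$. The gain from updating fewer blocks is therefore at most

$$
\frac1\eta\log\frac1{1-\eta}=1+\frac{L}{2N}+O\!\left(\frac{L^2}{N^2}\right). \tag{20}
$$

With mini-batches of one tenth of the data, this is below $1.06$.

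These statements concern optimal methods and large tiles. The experiments of [1] use $L=1$ and one stepsize rule over a short horizon, so our theorems do not apply to those runs directly. Some restriction on tile size is necessary. With single-sample tiles, one backward product reveals a whole tile, and an unrestricted method solves (1) after one pass.

## V. Conclusions

We determined the optimal convergence rate under every schedule of blocks and mini-batches for noisy Gaussian regression in high dimension. Fresh information is worth at most a factor of two in passes, and cyclic order approaches this limit. The independent selections of RAPSA yield none of this gain, and changing only the order of the blocks recovers at most a factor $1+O(L/N)$. Correlated features and nonquadratic losses are outside the present analysis.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal F_k$ be the history after $k$ steps. We claim that, given $\mathcal F_k$, the matrices $P_{U_{jb}^k}^\perp H_{jb}P_{V_{jb}^k}^\perp$ are independent, and each is distributed as the same projection of a fresh Gaussian tile.

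This holds for $k=0$. The tile and the vector of the next step are determined by the history. In a forward step, $P_UH_{jb}v^k$ is already known, so the only new information about $H$ is $P_U^\perp H_{jb}v^k$. This is the part of the unrevealed Gaussian matrix along $v^k$. It is independent of the part orthogonal to $v^k$ and of the other tiles. Backward steps are symmetric, and the claim follows by induction.

By (6), each innovation is therefore $\mathcal N(0,\mathrm{Id}/N)$ given $\mathcal F_{k-1}$. The spaces $\mathcal X_b^{k-1}$ and $\mathcal Y_j^{k-1}$ are $\mathcal F_{k-1}$-measurable and have dimension at most $Q+2$. We use the bound [20]

$$
\Pr\left(|\chi_d^2-d|>2\sqrt{dx}+2x\right)\le2e^{-x} \tag{21}
$$

with $x=Q$. Outside an event of probability at most $4Qe^{-Q}=O(1/p)$, all of the quantities

$$
\|P_{\mathcal Y_j^{k-1}}g^k\|,\quad
\left|\|g^k\|^2-\nu_j\right|,\quad
\|P_{\mathcal X_b^{k-1}}h^k\|,\quad
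\left|\|h^k\|^2-\beta\mu_b\right| \tag{22}
$$

are $O(\sqrt{Q/p})$. The rest of the proof is deterministic.

Fix a tile. Let $k$ range over its forward steps and $l$ over its backward steps. If $l<k$, then $h^l-H_{jb}^{\mathsf T}u^l$ lies in $V_{jb}^{l-1}$, which is orthogonal to $v^k$. Hence

$$
H_{jb}v^k=g^k-\sum_{l<k}u^l\langle u^l,g^k\rangle+\sum_{l<k}u^l\langle h^l,v^k\rangle,
$$

and so

$$
(H_{jb}-C_{jb}-D_{jb}^{\mathsf T})v^k
=-\sum_{l<k}u^l\langle u^l,g^k\rangle-\sum_{l>k}u^l\langle h^l,v^k\rangle.
$$

The sum over $k$ of the squared norms of these vectors is at most

$$
\sum_k\|P_{\mathcal Y_j^{k-1}}g^k\|^2+\sum_l\|P_{\mathcal X_b^{l-1}}h^l\|^2=O(Q^2/p).
$$

The $v^k$ form an orthonormal basis of $V_{jb}$, so (7) follows.

Now fix $j$ and write $C_j=GA^{\mathsf T}$. The columns of $G$ are the innovations $g^k$ of mini-batch $j$, in time order. The columns of $A$ are the corresponding $v^k$, embedded in $\mathbb R^p$, and they are orthonormal.

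By (22), the strictly upper triangular part of $G^{\mathsf T}G$ has Frobenius norm $O(\varepsilon\|G\|)$. Therefore

$$
\|G^{\mathsf T}G-\nu_j\mathrm{Id}\|=O\big(\varepsilon(1+\|G\|)\big).
$$

Since $\varepsilon\le1$, this forces $\|G\|=O(1)$, and the right side is $O(\varepsilon)$. As $AA^{\mathsf T}v=v$, we obtain the first part of (8).

Let $G_{>k}$ contain the columns created after step $k$. By (22), $\|P_{\mathcal Y_j^k}G_{>k}\|=O(\varepsilon)$. The case $k=0$ is the second part of (8).

Finally, put $\alpha=A^{\mathsf T}v$ and split $C_jv=G_{\le k}\alpha_{\le k}+G_{>k}\alpha_{>k}$. The first term lies in $\mathcal Y_j^k$. The second has projection $O(\varepsilon)$ on that space and squared norm $\nu_j\|\alpha_{>k}\|^2+O(\varepsilon)$. Since $\|\alpha_{>k}\|^2=\sum_{b'}\operatorname{dist}^2(v_{b'},V_{jb'}^k)$, we get (9). The mirror statements follow by transposition. ∎

### B. Proof of Proposition 1

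Let $R=\lceil\log^2p\rceil$ and $\xi^{(0)}=0$. For $i=0,\dots,R$, continue the procedure as follows.

- Make a forward product with $\xi_b^{(i)}$ on every tile, and set $y^{(i)}=w-C\xi^{(i)}$.
- Make a backward product with $y_j^{(i)}$ on every tile, and set $\xi^{(i+1)}=\tau Dy^{(i)}-(1-\tau)\theta$.

These steps are admissible because the innovations belong to the history. Once a vector lies in $V_{jb}^k$, later steps do not change its image under $C_{jb}$, and likewise for $D_{jb}$. Both identities therefore hold with the final matrices $C$ and $D$.

We work on the event of Lemma 1 and impose two further conditions, each of probability $1-O(1/p)$. First, by (21), $\|w_j\|^2=\sigma^2\nu_j+O(\varepsilon)$ for all $j$. Second, $\|H\|=O(1)$ and $\|(H^{\mathsf T}H+\lambda\mathrm{Id})^{-1}\|=O(1)$. The second condition holds because each of the events $s_{\max}(H)>1+\sqrt\beta+x$ and, for $\beta<1$, $s_{\min}(H)<1-\sqrt\beta-x$ has probability at most $e^{-Nx^2/2}$ [21].

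By (8) and its mirror, for $1\le i\le R$,

$$
\|\xi^{(i+1)}-\xi^{(i)}\|^2\le\big(q+O(S\varepsilon)\big)\|\xi^{(i)}-\xi^{(i-1)}\|^2.
$$

The factor is at most $(1+q)/2$ when $S\varepsilon$ is small, and $\|\xi^{(1)}\|=O(1)$. Thus all iterates have norm $O(1)$, and $\|\xi^{(R+1)}-\xi^{(R)}\|=O(1/p)$. Taking $\xi=\xi^{(R)}$ and $\bar y=y^{(R)}$ proves (10).

Applying (8) and its mirror to (10) gives

$$
D_{jb}^{\mathsf T}\xi_b=\beta\tau\mu_b\bar y_j+O(\varepsilon),\qquad
C_{jb}^{\mathsf T}\bar y_j=-\nu_j\xi_b+O(\varepsilon).
$$

Put $\bar x=\theta+\xi$. Summing (7) and its mirror over the tiles yields

$$
z-H\bar x=w-H\xi=(1-\beta\tau)\bar y+O(S\varepsilon),
$$

$$
H^{\mathsf T}\bar y=D\bar y-\xi+O(S\varepsilon)=\frac{1-\tau}{\tau}\,\bar x+O(S\varepsilon).
$$

By (2), $H^{\mathsf T}(z-H\bar x)=\lambda\bar x+O(S\varepsilon)$. That is, $\nabla F(\bar x)=O(S\varepsilon)$, which proves the first part of (11).

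Taking squared norms in (10), and using (8) and its mirror again,

$$
\|\bar y_j\|^2=\nu_j(\sigma^2+\|\xi\|^2)+O(\varepsilon),\qquad
\|\xi\|^2=q\|\bar y\|^2+(1-\tau)^2\|\theta\|^2+O(S\varepsilon).
$$

Sum the first identity over $j$ and substitute it in the second. This gives $\sigma^2+\|\xi\|^2=E_0/q+O(S\varepsilon)$, and the second part of (11) follows. ∎

### C. Proof of Theorem 1

Put $\delta=S^2(KT+\log^2p)/\sqrt p$. We may assume that $\delta$ is below a small constant, since otherwise (12) is trivial for large $c$.

We simulate the method by a probing procedure. It first computes all products $H_{jb}\theta_b$, which determine $z$. At the start of iteration $t$, it adds forward products with $x_b^{t-1}$ on every tile. Let $k_t$ be the number of steps made by the end of the forward phase of iteration $t$. After iteration $T$, the procedure adds the forward products with $x_b^T$, and $k_{T+1}$ is the resulting number of steps.

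Apply Proposition 1, noting that $S\varepsilon=O(\delta)$. For $0\le t\le T$, define

$$
a_t=\sum_b\operatorname{dist}^2\big(\xi_b,\mathcal X_b^{k_{t+1}}\big).
$$

Both $x_b^t$ and $\theta_b$ lie in $\mathcal X_b^{k_{t+1}}$, so $\|x^t-\theta-\xi\|^2\ge a_t$. Since $a_t=O(1)$, (11) gives

$$
\|x^t-x^*\|^2\ge a_t-O(\delta). \tag{23}
$$

Lemma 1 holds for all $k$ simultaneously, so it applies at the random times $k_t$. The second identity of (10) and the mirror of (9) give

$$
a_t=q\sum_{j,b}\mu_b\operatorname{dist}^2\big(\bar y_j,U_{jb}^{k_{t+1}}\big)+O(\delta). \tag{24}
$$

If tile $(j,b)$ has not been selected by time $t$, then $U_{jb}^{k_{t+1}}=\{0\}$. By (11), such tiles contribute $E_0$ times their total weight to (24), up to $O(\delta)$.

Otherwise, let $\ell=\ell_{jb}\le t$ be the time of its last selection, and let $k$ be the number of steps made by the end of iteration $\ell$. Then $U_{jb}^{k_{t+1}}\subseteq\mathcal Y_j^k$. Only backward products occur between steps $k_\ell$ and $k$, so $V_{jb'}^k\subseteq\mathcal X_{b'}^{k_\ell}$ for every $b'$. Since $\bar y_j=w_j-C_j\xi$ and $w_j\in\mathcal Y_j^k$, (9) yields

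$$
\operatorname{dist}^2\big(\bar y_j,U_{jb}^{k_{t+1}}\big)
\ge\operatorname{dist}^2\big(C_j\xi,\mathcal Y_j^k\big)
\ge\nu_ja_{\ell-1}-O(\varepsilon).
$$

Substituting in (24), we obtain, for a constant $c_1$,

$$
a_t\ge\sum_{\text{not yet selected}}\nu_j\mu_bE_0
+\sum_{\text{already selected}}\nu_j\mu_b\,q\,a_{\ell_{jb}-1}-c_1\delta.
$$

Comparison with (3) gives $a_t\ge E_0\phi_t-c_1\delta/(1-q)$ by induction on $t$. Together with (23), this proves (12). ∎

### D. Proof of Theorem 2

There are at most $2^{ST}$ schedules, so by a union bound it suffices to treat a fixed one. We may also assume that $p$ is large.

Let the probing procedure compute all products $H_{jb}\theta_b$, run TMP, and make forward products with $x_b^0,\dots,x_b^T$ on every tile. Apply Proposition 1 and put $\bar x=\theta+\xi$. In this proof, $\approx$ means equality up to $O(\log^2p/\sqrt p)$, with constants that may also depend on $S,T,\Gamma$. All vectors in (4) have bounded norm, because $\|H\|$ and $\|z\|$ are bounded.

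We claim that a tile whose last selection up to time $t$ was at $\ell$ satisfies

$$
y_{jb}^t\approx w_j-C_j(x^{\ell-1}-\theta),\qquad
m_{jb}^t\approx D_{jb}y_{jb}^t+\nu_j\theta_b. \tag{25}
$$

Let $n_b^t$ be the sum of $\nu_j$ over the tiles of block $b$ not yet selected. If (25) holds at time $t$, then

$$
x_b^t\approx\tau\sum_jD_{jb}y_{jb}^t+\tau\theta_b+\tau n_b^t(\hat\theta_b-\theta_b). \tag{26}
$$

At $t=0$, the claim is empty and (26) is exact. Suppose that both hold at time $t-1$. Every $y_{jb}^{t-1}$ lies in $U_{jb}$, so the mirror of (8) gives $D_{jb}^{\mathsf T}(x_b^{t-1}-\theta_b)\approx\beta\tau\mu_by_{jb}^{t-1}$. By (7),

$$
z_j-H_jx^{t-1}\approx w_j-C_j(x^{t-1}-\theta)-\beta\tau\sum_{b'}\mu_{b'}y_{jb'}^{t-1}.
$$

The last term cancels in (4), which proves the first part of (25) for $(j,b)\in\mathcal S^t$. The mirror of (7), followed by (8), then gives

$$
H_{jb}^{\mathsf T}y_{jb}^t\approx D_{jb}y_{jb}^t-\nu_j(x_b^{t-1}-\theta_b).
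$$

This proves the second part and completes the induction.

Let $d_t=\|x^t-\bar x\|^2$. By (10), $\bar x_b\approx\tau\sum_jD_{jb}\bar y_j+\tau\theta_b$. Subtract this from (26) and use the mirror of (8):

$$
d_t\approx q\sum_{j,b}\mu_b\|y_{jb}^t-\bar y_j\|^2
+\tau^2\sum_b(n_b^t)^2\|\hat\theta_b-\theta_b\|^2. \tag{27}
$$

For a tile last selected at time $\ell$, (8), (10) and (25) give $\|y_{jb}^t-\bar y_j\|^2\approx\nu_jd_{\ell-1}$. For a tile not yet selected, (11) gives $q\|y_{jb}^t-\bar y_j\|^2\approx\nu_jE_0$. The last term of (27) is at most $\Gamma\sum_b\mu_bn_b^t$, which is $\Gamma$ times the weight of the tiles not yet selected.

Up to the stated error, we therefore have

$$
d_t\le\sum_{\text{not yet selected}}\nu_j\mu_b(E_0+\Gamma)
+\sum_{\text{already selected}}\nu_j\mu_b\,q\,d_{\ell_{jb}-1}.
$$

Induction against (3), together with $\bar x\approx x^*$, proves (13). ∎

### E. Proof of Theorem 3

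*(i)* Put $\alpha=2/(1+\pi)$ and $W_0=0$. The claim holds at $t=0$. Assume that it holds before time $t$.

Let $\omega_\ell\le\pi_\ell$ be the weight of the tiles whose last selection up to time $t$ was at $\ell$. Put $\omega=\sum_\ell\omega_\ell$, so that $\omega\le\min\{1,W_t\}$. Then

$$
\sum_\ell\omega_\ell(W_t-W_{\ell-1})
\ge\sum_\ell\omega_\ell\Big(\pi_\ell+\sum_{l>\ell}\omega_l\Big)
=\frac{\omega^2}{2}+\sum_\ell\omega_\ell\Big(\pi_\ell-\frac{\omega_\ell}{2}\Big)
\ge\frac{\omega(\omega+\pi)}{2}.
$$

The average label is at least the geometric mean of the labels. By the induction hypothesis, $\phi_t\ge q^Z$, where

$$
Z=\sum_\ell\omega_\ell(1+\alpha W_{\ell-1})
\le\omega+\alpha\omega W_t-\frac{\alpha\omega(\omega+\pi)}{2}
=\alpha\Big(\omega W_t+(1-\omega)\frac\omega2\Big)
\le\alpha W_t.
$$

This proves (14).

*(ii)* Every profile is nonincreasing. Indeed, if $\phi_0\ge\dots\ge\phi_{t-1}$, then all labels at time $t-1$ are at least $q\phi_{t-1}$, and a reset cannot raise any of them.

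Let $\psi_t$ be the cyclic profile, extended by $\psi_t=1/q$ for $t<0$. It is nonincreasing and satisfies

$$
\psi_t=\frac qs\sum_{k=1}^s\psi_{t-k},\qquad t\ge0. \tag{28}
$$

Take any schedule with at most $I$ tiles per iteration, and assume that $\phi_l\ge\psi_l$ for $0\le l<t$. Order the tiles from most to least recently selected, with unselected tiles last. A tile in one of the positions $(k-1)I+1,\dots,kI$ is either unselected or was last selected no later than time $t-k+1$. In both cases its label is at least $q\psi_{t-k}$. Averaging gives $\phi_t\ge\psi_t$.

The left side of (15) decreases from infinity to $qs$ on $(0,1]$, so $\rho$ exists and is unique. By (15) and (28), $\psi_t/\rho^t$ is a convex combination of its $s$ previous values. It therefore stays between two positive constants.

*(iii)* Condition on the labels at the start of a pass. Let $\alpha_i$ be the expected profile after $i$ iterations of this pass, divided by the profile at its start. Each tile still has its old label with probability $1-i/s$, and each iteration resets weight exactly $1/s$. Hence

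$$
\alpha_i=1-\frac is+\frac qs\sum_{l<i}\alpha_l.
$$

Equivalently, $\alpha_0=1$ and $\alpha_i=(1+q/s)\alpha_{i-1}-1/s$. The solution is $\alpha_i=[1-(1-q)(1+q/s)^i]/q$. Taking $i=s$ and iterating over passes proves (16).

*(iv)* Given the past, $\phi_t$ has mean $(1-\pi)\phi_{t-1}+\pi q\phi_{t-1}$. This proves the identity in (17).

Let $\Lambda_t$ be the average logarithm of the labels, so that $\Lambda_0=0$ and $\Lambda_t\le\log\phi_t$. Given the past, $\Lambda_t$ has mean

$$
(1-\pi)\Lambda_{t-1}+\pi\log(q\phi_{t-1})\ \ge\ \Lambda_{t-1}+\pi\log q.
$$

The inequality in (17) follows. ∎

### F. Proof of Theorem 4

Let $\varphi_b^t$ be the average label in block $b$, so that $\phi_t=B^{-1}\sum_b\varphi_b^t$. First fix a deterministic assignment of blocks for all $T$ iterations. The subsets drawn at time $t$ are independent of the labels at time $t-1$, which lie in $[0,1]$. The mean of the labels of a block over such a subset therefore has conditional variance at most $1/L$. By Chebyshev's inequality, a selected block satisfies

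$$
\varphi_b^t=(1-\eta)\varphi_b^{t-1}+\eta q\phi_{t-1} \tag{29}
$$

up to an error that tends to zero in probability. Other blocks are unchanged.

There are at most $B^{IT}$ assignments, so this approximation holds for all of them simultaneously. As $T$ is fixed, it suffices to analyze the exact recursion (29). For $r=1$, averaging over blocks gives the stated formula.

For general $r$, define the gaps $\gamma_b^t=\varphi_b^t-q\phi_t$, with $\gamma_b^0=1-q$. By (29),

$$
\phi_{t-1}-\phi_t=\frac\eta B\sum_{b\text{ selected}}\gamma_b^{t-1},\qquad
\gamma_b^t=(1-\eta)^{\mathbf 1\{b\text{ selected}\}}\gamma_b^{t-1}+q(\phi_{t-1}-\phi_t).
$$

By induction, the gaps are positive and $\phi_t\le\phi_{t-1}$.

Let $G_t$ be the geometric mean of the $B$ gaps. The geometric mean is concave and homogeneous, hence superadditive. Since a fraction $r$ of the blocks is selected,

$$
G_t\ge(1-\eta)^rG_{t-1}+q(\phi_{t-1}-\phi_t). \tag{30}
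$$

The arithmetic mean of the gaps is $(1-q)\phi_t$, so $G_t\le(1-q)\phi_t$. Consequently, $Y_t=G_t+q\phi_t$ satisfies $Y_0=1$, $Y_t\le\phi_t$ and $G_t\le(1-q)Y_t$. From (30),

$$
Y_t\ge Y_{t-1}-\big(1-(1-\eta)^r\big)G_{t-1}
\ge\big[q+(1-q)(1-\eta)^r\big]Y_{t-1}.
$$

This proves the first inequality in (19). The second is the weighted arithmetic–geometric mean inequality. ∎
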